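# Leader Selection for Minimizing Convergence Error in Nonlinear Leader-Follower Systems: A Control Effort Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known guarantees for selecting leaders to minimize convergence error rest on supermodularity, which is derived from linear dynamics. We study networks of scalar nodes in which each link has its own nonlinear coupling, assumed only to be continuous, odd, nondecreasing, and the same in both directions. The error is the $\ell^p$-distance from the target at time $t$, in the worst case over a cube of initial states. It is not supermodular, and greedy selection can be arbitrarily bad. We give randomized algorithms that score nodes by their control effort and use polynomially many simulations. Suppose that the network is time-invariant, $p$ is fixed, and $k$ leaders reduce the error to a fraction $\alpha\le 1/2$ of its initial value by time $t$. Then we find $O(k\log(1/\alpha))$ leaders that come within any fixed factor greater than one of this error by time $O(t\log(1/\alpha))$. With no extra leaders or time, and even if the topology varies, we obtain a fraction arbitrarily close to $1/(p+1)$ of the optimal decrease in the $p$-th power of the error. Exceeding this fraction is NP-hard. Finally, for $p=1$ and time-invariant networks, allow $\mu k$ leaders and time $Lt$, with $L$ a fixed integer. The fraction of the optimal decrease that the best efficient algorithm misses is then $\Theta(\mu^{-L})$, unless NP = RP.**

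## I. Introduction

In a leader-follower system, the network owner holds a few nodes at a desired state and relies on local interactions to bring the other nodes there. The distance of the network from that state at a finite time is the convergence error, and it depends on which nodes are leaders.

Clark, Bushnell, and Poovendran [1] introduced the problem of selecting leaders to minimize this error. For linear weighted averaging, they bounded the error in terms of a random walk and proved that the bound is supermodular. A greedy algorithm with $m$ leaders therefore misses at most a fraction $e^{-m/k}$ of the decrease attainable with $k$ leaders [2]. The approach was extended to time-varying topologies in [3]. Related methods treat other criteria for linear systems [4], [5].

Many protocols, however, are nonlinear [6]. Links saturate, small differences are ignored, and finite-time protocols use fractional powers [7]. Inputs to oscillator networks have been selected so as to meet sufficient conditions for synchronization [8]. To the best of our knowledge, no approximation guarantee for the convergence error under general nonlinear couplings is known. We show that the greedy algorithm has no constant-factor guarantee: it may obtain only a fraction $4/k$ of the optimal decrease.

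In this paper, we study both selection problems of [1] for all continuous, odd, nondecreasing, and symmetric couplings. We work with the exact worst-case error over a cube of initial states, and obtain three results.

1. With $m\ge k$ leaders, one can obtain a fraction arbitrarily close to $m/(m+pk)$ of the best decrease that $k$ leaders achieve in the $p$-th power of the error (Theorem 2). Exceeding this fraction is NP-hard (Theorem 4).
2. In a time-invariant network with fixed $p$, the error itself can be brought within any fixed factor $\Gamma>1$ of the optimum. The cost is a logarithmic factor in both time and the number of leaders (Theorem 3 and Corollary 1).
3. In a time-invariant network with $p=1$, using $\mu k$ leaders for time $Lt$ leaves a fraction $O(\mu^{-L})$ of the optimal decrease, for each fixed integer $L$. Improving the order of this bound is NP-hard (Theorems 3 and 5).

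The random walk is replaced by a conservation law. All error that leaves the network is absorbed by some leader, and each leader absorbs less when other leaders are added. We score a node by the error it absorbs, even when its marginal contribution is negligible. To treat $p>1$, we apply this law to the part of the error above each level.

Several ingredients are borrowed. The relation between conservation, monotonicity, and $\ell^1$-contraction is due to Crandall and Tartar [9], and decomposition by levels follows Kruzhkov [10]. The absorbed errors are cross-monotone shares in the sense of [11]. The learning step follows the factor-two analysis of valid utility games and its extension to no-regret play [12], [13], and resembles the stable lotteries of [14]. A factor-two barrier for oracle maximization of fractionally subadditive functions appears in [15]. Our lower bounds concern explicitly given networks.

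The paper is organized as follows. Section II gives the model and background. Section III presents the algorithms. Section IV proves the lower bounds, and Section V concludes. Two proofs are deferred to Section VI.

## II. System Model and Background

This section defines the dynamics and the error, and recalls a bound from online learning. Vector inequalities and the positive part $(\cdot)_+$ are taken entrywise.

### A. Network Model

Let $V=\{1,\dots,n\}$ with $n\ge2$. Each node has a state $x_i(s)\in\mathbf R$, measured from the common target. Leaders $i\in S$ are held at $x_i\equiv0$. Each follower obeys

$$\dot x_i=f_i(s,\mathbf x),\qquad f_i(s,\mathbf z)\triangleq\sum_{j\ne i}\phi_{ij}(s,z_j-z_i).\tag{1}$$

We assume that $\phi_{ij}=\phi_{ji}$, and that each $\phi_{ij}(s,\cdot)$ is continuous, odd, and nondecreasing. An absent link has $\phi_{ij}=0$. The couplings may switch finitely often in any bounded time interval. If they never switch, the network is *time-invariant*. We omit the argument $s$ from $\phi_{ij}$ and $f_i$.

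The following comparison principle is standard. A proof is given in Section VI.

**Lemma 1:** Let $\mathbf y(s)$ and $\mathbf z(s)$ be Lipschitz curves with $y_i(s)\le z_i(s)$ for all $i\in S$ and all $s$. Then, almost everywhere,

$$\frac{d}{ds}\|(\mathbf y-\mathbf z)_+\|_1\le\sum_{i\notin S}\big(\dot y_i-f_i(\mathbf y)-\dot z_i+f_i(\mathbf z)\big)_+ .$$

Solutions of (1) exist by Peano's theorem. By Lemma 1, they are unique and are bounded by constant curves. Let $\mathbf x(s;S,\mathbf b)$ be the solution in which each follower $i$ starts at $b_i$, and put $\mathbf b^\theta=(\mathbf b-\theta\mathbf 1)_+$. Lemma 1 gives

$$\mathbf x(s;S,\mathbf b)\le\mathbf x(s;S,\mathbf b')\quad\text{if }\mathbf b\le\mathbf b',\tag{2}$$

$$\mathbf 0\le\mathbf x(s;S',\mathbf b)\le\mathbf x(s;S,\mathbf b)\le\|\mathbf b\|_\infty\mathbf 1\quad\text{if }\mathbf b\ge\mathbf 0,\ S\subseteq S',\tag{3}$$

$$\mathbf x(s;S,\mathbf b)\le\theta\mathbf 1+\mathbf x(s;S,\mathbf b^\theta)\quad\text{if }\theta\ge0.\tag{4}$$

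For the middle inequality of (3), apply the lemma with the set $S'$. For (4), note that $f_i$ is unchanged when a constant is added to all states.

As in [1], the initial state is unknown when the leaders are selected. We assume that each initial error is at most $K>0$ in absolute value.

**Definition 1:** For $1\le p<\infty$, the *convergence error* and the *error reduction* of $S$ are

$$\epsilon_{p,t}(S)\triangleq\max_{\|\mathbf b\|_\infty\le K}\|\mathbf x(t;S,\mathbf b)\|_p,\qquad D_{p,t}(S)\triangleq nK^p-\epsilon_{p,t}(S)^p .$$

For given $p$, $t$, and $k\ge1$, their optimal values over $|S|\le k$ are denoted $\epsilon^*$ and $D^*$.

By (2) and oddness, the maximum is attained at $\mathbf b=K\mathbf 1$. Hence $D_{p,t}(\emptyset)=0$ and $D^*\ge K^p$. For linear couplings, $\epsilon_{p,t}(S)^p=K^p\sum_i h_i(S)^p$, where $h_i(S)$ is the probability that a random walk from $i$ has not reached $S$ by time $t$. This is the larger of the two sums in the objective of [1].

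We measure cost by the number of simulations of (1). Suppose that the couplings are $\Lambda$-Lipschitz and can be evaluated efficiently. Lemma 1 then shows that the local errors of Euler's method add up without amplification. A simulation to inverse-polynomial relative accuracy thus takes time polynomial in $n$, $\Lambda t$, and the number of switches. Such errors can be absorbed in the tolerance $\delta$ below, with intermediate states rounded upward.

### B. Background – Exponential Weights

Let $g_1,\dots,g_T\in[0,1]^V$ be any sequence. Let $\pi_r$ be the distribution on $V$ given by

$$\pi_r(v)\propto\exp\Big(\sqrt{8\ln n/T}\,\sum_{r'<r}g_{r'}(v)\Big).\tag{5}$$

Theorem 2.2 of [16] states that, for every $v\in V$,

$$\frac1T\sum_{r=1}^Tg_r(v)\le\frac1T\sum_{r=1}^T\langle\pi_r,g_r\rangle+\sqrt{\frac{\ln n}{2T}}.\tag{6}$$

## III. Proposed Leader Node Selection Approach

We first define the control effort of a leader and relate it to the $\ell^p$-error. We then construct a random leader set whose trajectory nearly dominates that of any given small set. Both selection problems are solved using this random set.

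In Sections III-A and III-B, we fix $t$ and an arbitrary nonzero $\mathbf b\ge\mathbf 0$, and write $\mathbf x^S=\mathbf x(t;S,\mathbf b)$.

### A. Construction of Control Efforts

The *effort* of a leader $v\in S$ is its initial correction plus the total input needed to hold it at the target:

$$c_v(S,\mathbf b)\triangleq b_v+\int_0^t\sum_{j\ne v}\phi_{vj}\big(x_j(s;S,\mathbf b)\big)\,ds .$$

**Lemma 2:** Efforts are nonnegative, and for all $S,R,O\subseteq V$,

$$\sum_{v\in S}c_v(S,\mathbf b)=\|\mathbf b\|_1-\|\mathbf x^S\|_1,\tag{7}$$

$$\|(\mathbf x^R-\mathbf x^O)_+\|_1\le\sum_{v\in O\setminus R}c_v(R\cup\{v\},\mathbf b).\tag{8}$$

*Proof:* By (3) and monotonicity of the couplings, $c_v(S,\mathbf b)$ is nonnegative and does not increase when $S$ grows. Symmetry and oddness give $\sum_{i\in V}f_i=0$. Hence $\frac d{ds}\sum_{i\notin S}x_i=-\sum_{v\in S}f_v(\mathbf x)$, and integrating yields (7).

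By (3), $\mathbf x^{R\cup O}$ lies below both $\mathbf x^R$ and $\mathbf x^O$. Therefore

$$\|(\mathbf x^R-\mathbf x^O)_+\|_1\le\|\mathbf x^R\|_1-\|\mathbf x^{R\cup O}\|_1=\sum_{v\in R\cup O}c_v(R\cup O,\mathbf b)-\sum_{v\in R}c_v(R,\mathbf b).$$

Each $v\in R$ contributes at most zero to the right side. Each $v\in O\setminus R$ contributes at most $c_v(R\cup\{v\},\mathbf b)$. ■

For $p>1$, the quantity $\|\mathbf x\|_p^p$ is dissipated on links as well as at leaders, so (7) has no direct analogue. We therefore split the error into levels. Let $\nu_1$ be the unit mass at $0$. For $p>1$, let $\nu_p(d\theta)=p(p-1)\theta^{p-2}d\theta$ on $(0,\infty)$. Then

$$z_+^p=\int(z-\theta)_+\,\nu_p(d\theta)\qquad\text{for all }z\in\mathbf R.\tag{9}$$

Define $C_v(S)\triangleq\int c_v(S,\mathbf b^\theta)\,\nu_p(d\theta)$. Each level $\theta$ uses a separate trajectory, started from $\mathbf b^\theta$.

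**Lemma 3:** For all $S,R,O\subseteq V$,

$$0\le\sum_{v\in S}C_v(S)\le\|\mathbf b\|_p^p-\|\mathbf x^S\|_p^p,\tag{10}$$

$$\|(\mathbf x^R-\mathbf x^O)_+\|_p^p\le\sum_{v\in O\setminus R}C_v(R\cup\{v\}).\tag{11}$$

*Proof:* By (3) and (4), $(\mathbf x^S-\theta\mathbf 1)_+\le\mathbf x(t;S,\mathbf b^\theta)$. Applying (7) to $\mathbf b^\theta$ gives

$$\sum_{v\in S}c_v(S,\mathbf b^\theta)\le\|\mathbf b^\theta\|_1-\|(\mathbf x^S-\theta\mathbf 1)_+\|_1 .$$

Integrating against $\nu_p$ and using (9) proves (10).

Next, (4) for $R$ and (2) for $O$ give

$$\mathbf x^R-\mathbf x^O-\theta\mathbf 1\le\mathbf x(t;R,\mathbf b^\theta)-\mathbf x(t;O,\mathbf b^\theta).$$

Take positive parts, apply (8) to $\mathbf b^\theta$, and integrate to obtain (11). ■

### B. Connection to Online Learning

By (11), a set is good if no outside node would spend much effort on joining it. The following procedure makes this true on average.

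> **Algorithm effort-lottery**$(\mathbf b,p,m,\eta)$
>
> Set $T=\lceil m^2\eta^{-2}\ln n\rceil$. For $r=1,\dots,T$:
>
> 1. Draw $v_1,\dots,v_m$ independently from the distribution $\pi_r$ of (5). Set $R_r=\{v_1,\dots,v_{m-1}\}$ and $S_r=R_r\cup\{v_m\}$.
> 2. Independently draw $\theta$ from the probability measure $\|\mathbf b^\theta\|_1\,\nu_p(d\theta)/\|\mathbf b\|_p^p$.
> 3. Set $g_r(v)=c_v(R_r\cup\{v\},\mathbf b^\theta)/\|\mathbf b^\theta\|_1$ for $v\notin R_r$, and $g_r(v)=0$ for $v\in R_r$.
>
> **Return** $S_r$ for a uniformly random $r$.

The procedure uses at most $nT$ simulations, each with at most $m$ leaders. It observes only the efforts, and needs no other knowledge of the topology or the couplings.

**Theorem 1:** Let $S$ be the output of **effort-lottery**. For every $k\le m$ and every $O$ with $|O|\le k$,

$$\mathbf E\|(\mathbf x^S-\mathbf x^O)_+\|_p^p\le\frac km\,\mathbf E\big(\|\mathbf b\|_p^p-\|\mathbf x^S\|_p^p\big)+\eta\|\mathbf b\|_p^p .\tag{12}$$

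Intuitively, the $m$ draws share the total effort equally in expectation. By (6), no node of $O$ can claim much more than one such share.

*Proof:* By (7), $g_r(v)\in[0,1]$. For $v\notin R_r$, the average of $g_r(v)$ over $\theta$ is $C_v(R_r\cup\{v\})/\|\mathbf b\|_p^p$. Since $\mathbf x^{S_r}\le\mathbf x^{R_r}$, inequality (11) gives

$$\mathbf E\|(\mathbf x^{S_r}-\mathbf x^O)_+\|_p^p\le\|\mathbf b\|_p^p\sum_{v\in O}\mathbf E\,g_r(v).\tag{13}$$

Let $\chi_l$ indicate that $v_l$ differs from all other draws of round $r$. Given the earlier rounds, the draws are independent and identically distributed. Hence

$$\begin{aligned}\|\mathbf b\|_p^p\,\mathbf E\langle\pi_r,g_r\rangle&=\mathbf E\big(\chi_mC_{v_m}(S_r)\big)=\frac1m\,\mathbf E\sum_{l=1}^m\chi_lC_{v_l}(S_r)\\&\le\frac1m\,\mathbf E\big(\|\mathbf b\|_p^p-\|\mathbf x^{S_r}\|_p^p\big),\end{aligned}\tag{14}$$

where the last step follows from (10). Inequality (6) holds for every realization. Sum it over $v\in O$, take expectations, and substitute (13) and (14). The result follows because $k\sqrt{\ln n/(2T)}\le\eta$. ■

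### C. Problem Formulation

We consider the two problems of [1]:

$$\text{minimize }\epsilon_{p,t}(S)\quad\text{s.t. }|S|\le k,\tag{15}$$

$$\text{minimize }|S|\quad\text{s.t. }\epsilon_{p,t}(S)\le\alpha Kn^{1/p}.\tag{16}$$

Here $\alpha\in(0,1)$ is the allowed fraction of the initial error. Throughout this section, $m\ge k$, $\delta\in(0,1)$, and $\eta=\delta/(2mn)$.

For (15), we run the lottery with exponent $1$, whatever the value of $p$.

**Theorem 2:** Let $S$ be the output of **effort-lottery**$(K\mathbf 1,1,m,\eta)$. Then $|S|\le m$, and for all $p\ge1$ and all $1\le k\le m$,

$$\mathbf E\,D_{p,t}(S)\ge\Big(\frac m{m+pk}-\delta\Big)D^* .$$

*Proof:* For $x,y\in[0,K]$, we have

$$x^p-y^p\le pK^{p-1}(x-y)_+,\qquad K^{p-1}(K-x)\le K^p-x^p .$$

Let $O$ be optimal. These two inequalities, together with (12) for exponent $1$, yield

$$D^*-\mathbf E\,D_{p,t}(S)\le pK^{p-1}\,\mathbf E\|(\mathbf x^S-\mathbf x^O)_+\|_1\le\frac{pk}m\,\mathbf E\,D_{p,t}(S)+p\eta nK^p .$$

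Rearrange, using $K^p\le D^*$ and $mp\eta n/(m+pk)\le\delta$. ■

Theorem 2 says little about the error itself when $\epsilon^*$ is small. In that case, we restart the lottery from the error that remains. This is why Theorem 1 was proved for arbitrary $\mathbf b$.

> **Algorithm phased-leaders**$(p,m,L,\delta)$
>
> Set $\mathbf b_0=K\mathbf 1$. For $l=1,\dots,L$:
>
> 1. Run **effort-lottery**$(\mathbf b_{l-1},p,m,\eta)$ independently $\lceil 3\eta^{-1}\ln(L/\delta)\rceil$ times.
> 2. Let $S^{(l)}$ be the output that minimizes $\|\mathbf x(t;S^{(l)},\mathbf b_{l-1})\|_p$.
> 3. Set $\mathbf b_l=\mathbf x(t;S^{(l)},\mathbf b_{l-1})$. Stop early if $\mathbf b_l=\mathbf 0$.
>
> **Return** $S=\bigcup_l S^{(l)}$.

The number of simulations is polynomial in $n$, $m$, $L$, and $1/\delta$.

**Theorem 3:** Suppose that the network is time-invariant. Then **phased-leaders** returns at most $Lm$ leaders, and with probability at least $1-\delta$ the following hold.

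(a) For every $\Gamma>1$, with $q=(1-1/\Gamma)^p$,

$$\epsilon_{p,Lt}(S)\le\max\Big\{\Gamma\epsilon^*,\ \Big(\frac{k+\delta}{k+qm}\Big)^{L/p}Kn^{1/p}\Big\}.$$

(b) If $p=1$, then

$$\epsilon_{1,Lt}(S)\le\epsilon^*+\Big(\Big(\frac k{k+m}\Big)^L+\delta\Big)D^* .$$

In both parts, $\epsilon^*$ and $D^*$ refer to $k$ leaders and time $t$.

*Proof:* By (2), (3), time invariance, and induction on $l$,

$$\mathbf x(lt;S,K\mathbf 1)\le\mathbf b_l\le K\mathbf 1 .$$

Early stopping therefore gives zero error. Otherwise, put $e_l=\|\mathbf b_l\|_p$, so that $\epsilon_{p,Lt}(S)\le e_L$. By (10), the sequence $e_l$ is nonincreasing.

Let $O$ be optimal, and condition on the phases before $l$. By (2), $\|\mathbf x(t;O,\mathbf b_{l-1})\|_p\le\epsilon^*$. Let $e$ be the norm of the state at time $t$ for one output of the lottery in phase $l$, and define

$$Y=e_{l-1}^{-p}\Big((e-\epsilon^*)_+^p-\frac km\big(e_{l-1}^p-e^p\big)\Big).$$

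The triangle inequality and (12) give $\mathbf EY\le\eta$. Since $Y\ge-1$, Markov's inequality gives

$$\Pr(Y>2\eta)\le\frac{1+\eta}{1+2\eta}\le1-\frac\eta3 .$$

Moreover, $Y$ is increasing in $e$, and the algorithm keeps the smallest $e$. With probability at least $1-\delta$, every phase thus satisfies

$$(e_l-\epsilon^*)_+^p\le\frac km\big(e_{l-1}^p-e_l^p\big)+2\eta e_{l-1}^p .\tag{17}$$

For (a), suppose that $e_L>\Gamma\epsilon^*$. Then $(e_l-\epsilon^*)^p\ge qe_l^p$ for every $l$. Hence (17) gives $(k+qm)e_l^p\le(k+\delta)e_{l-1}^p$, and we iterate from $e_0^p=nK^p$.

For (b), (17) gives

$$e_l-\epsilon^*\le\frac k{k+m}(e_{l-1}-\epsilon^*)+\frac m{k+m}\,2\eta nK .$$

Iterate, using $e_0-\epsilon^*=D^*$ and $2\eta nK\le\delta D^*$. ■

**Corollary 1:** Suppose that the network is time-invariant and that some $k$ leaders are feasible for (16). Let $\Gamma>1$, $q=(1-1/\Gamma)^p$, $\delta\le q/2$, and $L=\lceil(4p/q)\ln(1/\alpha)\rceil$. With probability at least $1-\delta$, **phased-leaders** with $m=k$ returns a set with

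$$|S|\le Lk,\qquad\epsilon_{p,Lt}(S)\le\Gamma\alpha Kn^{1/p}.$$

In particular, $\Gamma=p+1$ gives $L\le\lceil11p\ln(1/\alpha)\rceil$.

*Proof:* In Theorem 3(a), $(k+\delta)/(k+qk)\le1-q/4$. For $\Gamma=p+1$, we have $1/q\le\exp(1)<11/4$. ■

If $k$ is unknown, one tries $k=1,2,\dots$ and checks each result by simulation. If leaders can be reassigned, then using $S^{(l)}$ during phase $l$ attains the same error bound with only $k$ leaders at a time.

## IV. Limits on Leader Selection

In this section, we show that the greedy algorithm fails, that Theorem 2 is optimal, and that Theorem 3(b) has the optimal order. Except in Section IV-E, all networks are time-invariant, and all couplings are multiples of the dead-zone saturations

$$\psi_d(z)=\operatorname{sgn}(z)\min\{1,(|z|-d)_+\},\qquad d\ge0 .$$

### A. Construction of Cluster Networks

We group nodes into clusters of three kinds:

- A *candidate* is a single node.
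- A *junction* has $N$ nodes.
- A *reservoir* has a number of nodes proportional to $t$, and at least $N$.

A *$(d,w)$-link* between clusters of sizes $M$ and $M'$ couples each node of one to each node of the other by $w\psi_d/(MM')$. Suppose that the nodes of each cluster share one state, called its *level*. The link then carries a flow $w\psi_d(z-z')$ from level $z$ to level $z'$. This flow is zero for drops of at most $d$, and equals the capacity $w$ for drops of at least $d+1$. For a follower cluster, (1) says that $-M\dot z$ equals the net outflow.

A *profile* for a set $S_0$ of candidates assigns to each cluster a nonincreasing, piecewise affine level $z(s)\in[0,K]$, equal to zero on $S_0$. It is an *upper profile* if it is continuous, every reservoir starts at $K$, and:

- every junction and every candidate outside $S_0$ has outflow at least its inflow;
- every reservoir has net outflow at least $-M\dot z$.

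It is a *lower profile* if these two inequalities are reversed. A lower profile may jump downward.

Let $W$ be the total capacity of all links, and let $Q$ be the number of nodes outside reservoirs.

**Lemma 4:** Let $\xi>0$, $N\ge2mLW/\xi$, and $t\ge2K(Q+m)/\xi$. Let $|S|\le m$, let $S_0$ be the set of candidates in $S$, and let $\mathbf x=\mathbf x(\tau;S,K\mathbf 1)$ with $\tau\le Lt$. Every upper profile for $S_0$ on $[0,\tau]$ satisfies $\|(\mathbf x-\mathbf z(\tau))_+\|_1\le\xi t$. Every lower profile for $S_0$ satisfies $\|(\mathbf z(\tau)-\mathbf x)_+\|_1\le\xi t$.

*Proof:* Let $\mathbf y(s)=\mathbf x(s;S_0,K\mathbf 1)$, so that $\mathbf x\le\mathbf y(\tau)$. For an upper profile, apply Lemma 1. Reservoir nodes contribute nothing. Any other follower contributes at most $K-z_i(0)$ initially and $z_i(0)-z_i(\tau)$ afterwards. The total is at most $KQ\le\xi t$.

For a lower profile, Lemma 1 applied between jumps gives $\mathbf z(\tau)\le\mathbf y(\tau)$. A node that is not a candidate has effort at most $K+\tau W/N$ up to time $\tau$. By (8),

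$$\|\mathbf y(\tau)-\mathbf x\|_1\le m(K+\tau W/N)\le\xi t .\qquad ■$$

The function $z^p$ has slope at most $pK^{p-1}$ on $[0,K]$, and $KQ\le\xi t$. We can therefore bound $D_{p,\tau}(S)$ using only the reservoir levels of a profile, with error $O(pK^{p-1}\xi t)$. Below, $N$ and then $t$ are always chosen as in Lemma 4, with $t$ such that all reservoir sizes are integers of at least $N$.

### B. Failure of the Greedy Algorithm

**Proposition 1:** For $p=1$ and every $k\ge3$, there is a network in which the greedy algorithm for (15) obtains a reduction of at most $(4/k)D^*$. In particular, by the bound of [2], the error need not be supermodular.

*Proof:* Let $K=10$, and give every reservoir $kt$ nodes. A junction $h$ has the following links:

- a $(0,1)$-link to a reservoir $R_1$ and a $(5,k)$-link to a reservoir $R_2$;
- a $(5,1)$-link to a candidate $a_0$;
- a $(0,1/2)$-link to each of the candidates $a_1,\dots,a_k$.

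There are also $k$ further candidates, each joined to a private reservoir by a $(0,1/k)$-link.

Suppose that $S$ contains $j$ of $a_1,\dots,a_k$ and $j'$ of the further candidates. Let $z_1$ and $z_2$ be the levels of $R_1$ and $R_2$. Put $h$ at level

- $z_1-j/2$, if $j\le2$ and $a_0\notin S$;
- $6-j/2$, if $j\le2$ and $a_0\in S$;
- $z_2-5-(j/2-1)/k$, if $j>2$.

Put each follower candidate at the level of its neighbor, and let each reservoir fall according to its outflow. All flows balance, so this is both an upper and a lower profile. By Lemma 4,

$$D_{1,t}(S)/t=\max\{j/2,\ \mathbf 1_{a_0\in S}\}+j'/k+O(\xi).$$

For small $\xi$, the greedy algorithm selects $a_0$ and then $k-1$ further candidates. It obtains $2-1/k+O(\xi)$, whereas $a_1,\dots,a_k$ obtain $k/2-O(\xi)$. ■

### C. Connection to Label Cover

In Proposition 1, the reservoir $R_1$ acts as a decoy: it supplies leaders that would otherwise drain $R_2$. We now arrange that overcoming a decoy requires solving a hard problem.

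A Label Cover instance consists of a left-regular bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\sigma_e:\Sigma\to\Sigma$. A labeling $\ell$ satisfies the edge $e=uv$ if $\sigma_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that one labeling satisfies.

For every $\zeta>0$, there is an alphabet for which it is NP-hard to distinguish value $1$ from value at most $\zeta$ [17], [18]. We write $\kappa=|\mathcal U|$. By taking disjoint copies, we may assume that $\kappa$ exceeds any given constant.

**Lemma 5:** Fix rational numbers $0<\gamma\le1/2$ and $\beta\ge1$. Given a Label Cover instance and rational $d,d',A>0$, one can construct in polynomial time a *module* of candidates and junctions, linked to two outside clusters. These are the *decoy*, at level $z$, and the *payload*, at level $z'$. The links to the payload have total capacity $A$. Call $(z,z')$ *admissible* if

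$$d+3\le z\le\min\{2d,\ d+2d'\},\qquad d+d'+4\le z'\le z+d'-1.\tag{18}$$

The module has the following properties.

(a) If the value is $1$, there are $\kappa$ leader candidates and, for admissible $(z,z')$, levels at which every follower cluster of the module has outflow at least its inflow. The flow out of the payload is $A$, and the flow out of the decoy is nonnegative.

(b) If the value is at most $\gamma^4/(4\beta)$, then for any set of at most $\beta\kappa$ leader candidates and admissible $(z,z')$, there are levels at which every follower cluster of the module has inflow at least its outflow. The flow out of the payload is at most $\gamma A$, and the flow out of the decoy is at most $\beta A/(1-\gamma)$.

(c) If $z=d$ and $d\le z'\le d+d'$, then for any set of leader candidates there are levels at which no link of the module carries flow.

In each case, the levels vanish at leaders, lie in $[0,\max\{z,z'\}]$, and are nondecreasing affine functions of $(z,z')$.

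The proof is given in Section VI.

### D. Optimality of the Bounds

The networks below have polynomial size, horizon, and Lipschitz constants. The reduction achieved by a given set can therefore be evaluated to the required accuracy in polynomial time. It suffices to exhibit a gap between the two cases of Label Cover.

**Theorem 4:** Fix rational numbers $p\ge1$, $\mu\ge1$, and $\delta>0$. Unless P = NP, no polynomial-time algorithm always returns a set $S$ with

$$|S|\le\mu k,\qquad D_{p,t}(S)\ge\Big(\frac\mu{\mu+p}+\delta\Big)D^* .$$

*Proof:* Let $\gamma$ be a small constant, and let $K\ge16$ be a large integer constant. Put $\beta=(1+\gamma)\mu$, $A_0=\beta/(1-\gamma)$, and $k=\kappa+1$. Take $\kappa\ge1/\gamma$, so that $\mu k\le\beta\kappa$.

Use one module with $d=7$, $d'=K-12$, and $A=1$. Its payload is a reservoir $R_2$ of $t$ nodes, and its decoy is a junction $h$. Join $h$ by a $(13,A_0)$-link to a new candidate $a_0$. Join it also by a $(0,A_0)$-link to a reservoir $R_1$ of $A_0t/(K-15)$ nodes. All pairs with $z\in\{13,14\}$ and $z'\in[K-1,K]$ are admissible.

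In both profiles below, $R_1$ has level $K-(K-15)s/t$. Its link is saturated, so its outflow is $A_0=-M\dot z$.

*Value $1$.* Select $a_0$ and the candidates of Lemma 5(a). Put $h$ at level $14$ and $R_2$ at level $K-s/t$. Then $h$ sends $A_0$ to $a_0$, and $R_2$ has outflow $1$. With the levels of Lemma 5(a), this is an upper profile.

*Value at most $\gamma^4/(4\beta)$.* Let $|S|\le\mu k$. Put $a_0$ at level $0$, $h$ at level $13$, and $R_2$ at level $K-\gamma s/t$. Then $h$ receives $A_0$, sends nothing to $a_0$, and sends at most $A_0$ into the module. The outflow of $R_2$ is at most $\gamma$. With the levels of Lemma 5(b), this is a lower profile.

Let $J=(K^p-15^p)/\big(K^{p-1}(K-15)\big)$. By Lemma 4, the two cases give, respectively,

$$\frac{D^*}{tK^{p-1}}\ge A_0J+p(1-1/K)^{p-1}-O(p\xi),$$

$$\frac{D_{p,t}(S)}{tK^{p-1}}\le A_0J+p\gamma+O(p\xi).$$

As $K\to\infty$ and $\gamma,\xi\to0$, we have $J\to1$ and $A_0\to\mu$. The ratio of the second bound to the first thus tends to $\mu/(\mu+p)$. ■

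Given more time, a poor leader set can empty the decoy and then reach the payload. To limit the benefit of waiting, we make each payload the decoy of a further module.

**Theorem 5:** Let $p=1$, and fix integers $\mu,L\ge1$. Unless P = NP, no polynomial-time algorithm always returns a set $S$ with

$$|S|\le\mu k,\qquad\epsilon_{1,Lt}(S)\le\epsilon^*+(100\mu L^3)^{-L}D^*,$$

where $\epsilon^*$ and $D^*$ refer to $k$ leaders and time $t$.

*Proof:* Put $k=L\kappa+1$ and

$$\beta=2\mu L,\qquad\gamma=\frac1{8L^2},\qquad r=\frac\gamma{2\beta}=\frac1{32\mu L^3}.$$

Then $\mu k\le\beta\kappa$. For a large integer constant $\rho\ge5$, define

$$A_j=r^{j-1},\qquad B_j=\rho^{L+3-j},\qquad K=6B_1,\qquad d_j=K-B_j-B_{j+1}-5 .$$

For $1\le j\le L+1$, let $R_j$ be a reservoir of $A_jt/B_j$ nodes, and denote its level by $z_j$. Join $R_1$ to a new candidate $a_0$ by a $(K-B_1-1,A_1)$-link. For $1\le j\le L$, add module $j$ with decoy $R_j$, payload $R_{j+1}$, and parameters

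$$d=d_j,\qquad d'=B_j+1,\qquad A=A_{j+1}.$$

Substitution in (18) shows that $(z_j,z_{j+1})$ is admissible whenever $z_j\in[K-B_j,K]$ and $z_{j+1}\in[K-B_{j+1},K]$. Let $\bar A=\sum_{j\le L+1}A_j$, so that $\bar A\le32/31$.

*Value $1$.* Select $a_0$ and the candidates of Lemma 5(a) in every module. Put $z_j(s)=K-B_js/t$ on $[0,t]$. Each $R_j$ has net outflow at least $A_j$, so we obtain an upper profile. Hence

$$D^*/t\ge\bar A-O(\xi).\tag{19}$$

*Value at most $\gamma^4/(4\beta)$.* Let $|S|\le\mu k$. We use two lower profiles on $[0,Lt]$, both with $a_0$ at level $0$.

In the first, $z_j\equiv d_j$. Since $d_j\le d_{j+1}\le d_j+B_j+1$, Lemma 5(c) applies to every module. The link at $a_0$ also carries no flow. This profile limits the reduction in $R_j$ to

$$(A_jt/B_j)(K-d_j)\le(1+2/\rho)A_jt .$$

For the second, let $T_j=j(1-2\gamma L)t$ for $0\le j\le L$, and let $T_{L+1}=Lt$. Put

$$z_j(s)=K-\frac{B_j}t\big(2\gamma s+(s-T_{j-1})_+\big)\qquad\text{for }s\le T_j .$$

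For $j\le L$, give module $j$ the levels of Lemma 5(b) until time $T_j$. After that time, put $R_j$ and module $j$ at level $0$, where they have no outflow.

For $j\le L$ and $s\le T_j$, the term in parentheses is at most $t$. For $j=L+1$, it is at most $(2\gamma L+2\gamma L^2)t\le t/2$. Hence Lemma 5(b) is used only at admissible pairs.

It remains to check the reservoirs. Before time $T_j$, the outflow of $R_j$ has two parts:

- As a decoy, it loses at most $2\beta A_{j+1}=\gamma A_j$.
- Toward module $j-1$, or toward $a_0$ if $j=1$, it loses at most $\gamma A_j$ before $T_{j-1}$ and at most $A_j$ afterwards.

The total is at most $A_j(2\gamma+\mathbf 1_{s>T_{j-1}})=-M\dot z_j$, so this is a lower profile. It limits the reduction in $R_{L+1}$ to $A_{L+1}t/2$.

Using the first profile for $R_1,\dots,R_L$ and the second for $R_{L+1}$ gives

$$D_{1,Lt}(S)/t\le\bar A-r^L/2+4/\rho+O(\xi).\tag{20}$$

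For large $\rho$ and small $\xi$, the ratio of (20) to (19) is less than $1-r^L/3$. Finally, $r^L/3>(100\mu L^3)^{-L}$. ■

Every set has reduction at most $nK^p\le nD^*$. A randomized algorithm meeting either bound in expectation would therefore cross the corresponding gap with inverse-polynomial probability. Both theorems thus extend to randomized algorithms unless NP = RP.

For fixed $L$, apply Theorem 3(b) with $m=\lfloor\mu/L\rfloor k$ and $\delta=\mu^{-L}$. Together with Theorem 5, this shows that the best achievable missed fraction is $\Theta(\mu^{-L})$ as $\mu\to\infty$.

### E. Role of Symmetry

The linear theory of [1] allows directed links. For nonlinear couplings, the symmetry assumption cannot simply be dropped.

**Proposition 2:** If $\phi_{ij}\ne\phi_{ji}$ is allowed, then for $p=1$ it is NP-hard to obtain any fixed positive fraction of $D^*$ with $k$ leaders.

*Proof:* We reduce from Vertex Cover on a graph with $q\ge2$ edges. Let $K=4q$, and create one node with no inputs for each vertex. Then create $M$ copies of the following group, which has one node for each edge $e$, one averaging node, and $M$ output nodes:

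$$\dot x_e=\sum_{u\in e}\psi_{2q}(x_u-x_e),\qquad\dot y=\frac1q\sum_e(x_e-y),\qquad\dot z_i=\psi_{2q-2}(y-z_i).$$

This system is Lipschitz, cooperative, and odd, so the worst initial state is still $K\mathbf 1$.

If the leaders form a vertex cover, then $x_e$ and $y$ tend to $2q$, and each $z_i$ tends to $K-2$. After time $O(q)$ the convergence is exponential. At some time $t$ polynomial in $q$, the reduction is therefore at least $M^2$.

If the leaders miss an edge, consider a group containing no leader. There $x_e\ge2q$ for all $e$, and $x_e\equiv K$ for the missed edge. Hence $y\ge2q+2$ and $z_i\equiv K$. At most $k$ groups contain a leader, so the reduction is at most $K\big(k+M(q+1+k)\big)$. A sufficiently large polynomial $M$ gives any constant gap. ■

## V. Conclusion

We studied leader selection under symmetric, odd, monotone nonlinear couplings, for which the convergence error need not be supermodular. Conservation of error, applied level by level, gave one inequality comparing a random leader set with any small set. From it we derived the optimal ratio $m/(m+pk)$ for the error reduction. For time-invariant networks, we also derived a multiplicative guarantee on the error, using additional time and leaders, and the optimal order $\mu^{-L}$ of their trade-off when $p=1$.

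Theorem 5 concerns the additive bound of Theorem 3(b). It does not show that the logarithmic factors in Corollary 1 are necessary for a fixed $\Gamma$, and that question remains open.

## VI. Proofs of Lemmas 1 and 5

### A. Proof of Lemma 1

Let $P=\{i:y_i(s)>z_i(s)\}$, which is disjoint from $S$. For almost every $s$, the derivative in question equals $\sum_{i\in P}(\dot y_i-\dot z_i)$. It therefore suffices to show that $\sum_{i\in P}(f_i(\mathbf y)-f_i(\mathbf z))\le0$.

By symmetry and oddness, the terms of links inside $P$ cancel. What remains is

$$\sum_{i\in P,\ j\notin P}\big(\phi_{ij}(y_j-y_i)-\phi_{ij}(z_j-z_i)\big).$$

Each term is nonpositive, since $y_j-y_i<z_j-z_i$ and $\phi_{ij}$ is nondecreasing. ■

### B. Proof of Lemma 5

Let $\omega=A/\big((1-\gamma)|\mathcal E|\big)$. For each $a\in\Sigma$, the module has a candidate $(u,a)$ for every $u\in\mathcal U$, a junction $(e,a)$ for every $e\in\mathcal E$, and a junction $(v,a)$ for every $v\in\mathcal V$. It also has a junction $v$ for every $v\in\mathcal V$. The links are as follows, where $e=uv$ ranges over $\mathcal E$.

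| Type | Endpoints | Dead zone | Capacity |
|---|---|---|---|
| 1 | $(u,a)$ and $(e,\sigma_e(a))$ | $d$ | $\omega$ |
| 2 | $(e,a)$ and $(v,a)$ | $0$ | $\omega$ |
| 3 | $(v,a)$ and the decoy | $0$ | $\gamma\omega\deg v$ |
| 4 | $(v,a)$ and $v$ | $d'$ | $(1-\gamma)\omega\deg v$ |
| 5 | $v$ and the payload | $0$ | $(1-\gamma)\omega\deg v$ |

The capacities of type 5 sum to $A$.

**Part (a).** Let $\ell$ satisfy every edge, and select the candidates $(u,\ell(u))$. For $e=uv$, put $(e,\ell(v))$ at level $d+1$, $(v,\ell(v))$ at level $d+2$, and $v$ at level $d+d'+3$. Put all other follower clusters at level $z$.

By (18), every link on each path

$$\text{payload}\to v\to(v,\ell(v))\to(e,\ell(v))\to(u,\ell(u))$$

is saturated. The decoy sends between $0$ and $\gamma\omega\deg v$ to $(v,\ell(v))$.

No other link carries flow. Indeed, every other link joins equal levels, or has type 1 with drop $z-d-1\le d$, or has type 4 with drop $|d+d'+3-z|\le d'$.

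The flows at $v$ and at $(e,\ell(v))$ therefore balance. The junction $(v,\ell(v))$ sends $\omega\deg v$ and receives at most this amount. The payload sends $A$ in total.

**Part (b).** Call $(e,a)$ *hit* if it is linked to a leader. Let $H(v,a)$ be the number of edges $e$ at $v$ for which $(e,a)$ is hit. Call $(v,a)$ *heavy* if $H(v,a)>\gamma\deg v$, and *light* otherwise. Call $v$ *open* if some $(v,a)$ is heavy. Assign the following levels.

| Cluster | Level |
|---|---|
| follower candidate, hit $(e,a)$, or heavy $(v,a)$ | $d$ |
| light $(v,a)$ | $z-H(v,a)/(\gamma\deg v)$ |
| $(e,a)$ not hit, where $e=uv$ | the level of $(v,a)$ |
| open $v$ | $d+d'$ |
| any other $v$ | $z'$ |

No link of type 1 carries flow. This is because leaders are linked only to clusters at level $d$, and all other endpoints of such links have levels in $[d,2d]$. We now check each kind of follower cluster.

- A cluster at level $d$ has no follower or outside cluster below it, so it has no outflow.
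- A junction $(e,a)$ that is not hit carries no flow.
- A light $(v,a)$ receives $\omega H(v,a)$ from the decoy, and sends at most this amount along links of type 2. It sends nothing to $v$, whose level is at least $d+d'\ge z-d'$.
- An open $v$ lies below the payload and at most $d'$ above each $(v,a)$, so it has no outflow.
- Any other $v$ is level with the payload. Each $(v,a)$ is light and has level at least $z-1\ge z'-d'$, so $v$ has no outflow.

The decoy sends at most $\omega H(v,a)$ to each $(v,a)$, whether light or heavy. By left-regularity, $\sum_{v,a}H(v,a)\le\beta|\mathcal E|$. The flow out of the decoy is thus at most $\beta A/(1-\gamma)$.

The payload sends flow only to open vertices. To bound this flow by $\gamma A$, it suffices to prove that

$$\sum_{v\text{ open}}\deg v\le\gamma|\mathcal E|.\tag{21}$$

For each open $v$, choose $\ell(v)$ so that $(v,\ell(v))$ is heavy. Let $\mathcal F$ be the set of edges $e=uv$ for which $v$ is open and $(e,\ell(v))$ is hit. Then $|\mathcal F|\ge\gamma\sum_{v\text{ open}}\deg v$.

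At most $\gamma^2\kappa/2$ vertices $u$ have more than $2\beta/\gamma^2$ leaders of the form $(u,a)$. These vertices meet at most $\gamma^2|\mathcal E|/2$ edges. Give every other $u$ that has a leader the label of one of its leaders, chosen uniformly at random, and label all remaining vertices arbitrarily.

Each remaining edge of $\mathcal F$ is then satisfied with probability at least $\gamma^2/(2\beta)$. Since the value is at most $\gamma^4/(4\beta)$, there are at most $\gamma^2|\mathcal E|/2$ such edges. Hence $|\mathcal F|\le\gamma^2|\mathcal E|$, which proves (21).

**Part (c).** Put every junction $v$ at level $z'$ and all other follower clusters at level $d$. The drop across each link is then at most its dead zone. ■
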